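# Markov decision processes near the critical observation cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with observation costs, the decision maker acts without feedback until it pays to see the state. Hansen (1997) gave a policy iteration algorithm for the case in which observing at finite intervals is optimal. He found that it slows down sharply as the observation cost $c$ rises toward the critical cost $c^*$ at which this case ends, and left open whether his search heuristic is to blame.

We determine how severe the slowdown can be. For each rational discount factor we construct a single six-state MDP with rational data on which every algorithm for finding an exactly optimal first action needs busy beaver time, as a function of $c^*-c$, at every rational cost $c<c^*$ close enough to $c^*$. Hansen's algorithm meets this bound on every discounted MDP with rational data, up to a constant factor in $c^*-c$ and a polynomial factor in the length of $c$. We also show that the positive critical costs of such MDPs are exactly the positive lower semicomputable reals. Both constructions work with transition probabilities arbitrarily close to uniform for every action other than observing.

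## 1 Introduction

Partially observable MDPs are hard to solve exactly, so it is natural to look for subclasses that are easier. Hansen (1997) identified one: the problems in which it is optimal to acquire perfect information at finite intervals. A policy for such a problem needs only one finite action sequence per state, and he showed how to find these sequences by combining policy iteration with heuristic search.

His last experiment holds a gridworld fixed and raises the cost of observing. The running time is 32 seconds at cost 3.0 and 10,579 seconds at cost 3.4. He attributes this to the approach of the boundary of the class, and allows that the difficulty may be specific to his heuristic. This raises three questions. How fast can the running time grow near the boundary? Could another algorithm avoid the growth? Can the boundary be located?

We answer these questions for discounted MDPs with rational data in which one costly action reveals the state and the others reveal nothing. The boundary is then a single critical cost $c^*$. Let $\varepsilon=c^*-c$, and let $BB(\varepsilon)$ be the busy beaver function defined in Section 2, which outgrows every computable function of $1/\varepsilon$.

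On every such MDP, Hansen's algorithm takes at most $BB(\varepsilon/C)$ steps, times a polynomial in the length of $c$, for a constant $C$. We construct one six-state MDP on which any algorithm takes at least $BB(C'\varepsilon)$ steps, for a constant $C'$, even if it is asked only for an optimal first action. This lower bound needs no complexity assumption. It holds at all rational costs in an interval ending at $c^*$, whose length depends on the algorithm. All of these instances lie inside Hansen's class. The same construction shows that any positive lower semicomputable real, such as Chaitin's halting probability, is the critical cost of a six-state MDP.

The closest earlier results concern undecidability over families of models. Madani, Hanks, and Condon (2003) proved that the threshold problem for discounted unobservable MDPs is undecidable. Rote (2024) proved that emptiness of probabilistic automata is undecidable for fixed positive $6\times6$ matrices when the output vector is the input. Chatterjee, Lurie, Saona, and Ziliotto (2024) showed that for ergodic unobservable MDPs the exact long-run value problem is undecidable, although the value can be approximated. These results do not locate the boundary of Hansen's class or give rates for the solvable instances inside it. Our examples show that, unlike the long-run value, the critical cost can be uncomputable even when one step nearly erases the state. For MDPs with sensing costs, Kapoor and Nair (2025) give geometrically decreasing bounds on the loss from limiting the interval between observations. Our lower bound concerns exact optimality and is consistent with theirs. An uncomputable transition point in a one-parameter family was obtained for quantum Hamiltonians by Purcell, Li, and Cubitt (2024).

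We borrow several tools. Rewriting by pairs of words comes from Post's correspondence problem. Testing equality of words by a squared difference of radix expansions appears in Claus (1981), Blondel and Canterini (2003), and Rote (2024). Embedding a linear system near the uniform distribution goes back to Turakainen (1969). Our final diagonal argument is in the style of Rabin (1960) and Blum (1967). The new ingredient is a small payment followed by a forced countdown, which ends in a penalty unless the decision maker observes. It turns the output of an arbitrarily long computation into a price worth paying for information, undiminished by discounting or mixing.

Section 2 sets out the model. Section 3 proves the upper bound for Hansen's algorithm. Section 4 builds the example and derives the characterization of critical costs and the lower bound.

## 2 Model

An MDP has a finite state set $S$, a finite nonempty set of uninformative actions, and a discount factor $\beta\in(0,1)$. Each uninformative action $a$ has a transition matrix and rewards $r(s,a)$. All these data are rational, and rewards are not observed. As in Hansen's gridworld, there is also an observe action $O$, which takes one step, leaves the state unchanged, reveals it, and costs $c\ge0$. We keep the MDP fixed and vary $c$.

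For a sequence $w$ of uninformative actions, let $g(s,w)$ be its expected discounted reward from $s$. If $w$ is finite, let $\pi_{sw}$ be the resulting distribution over states, or *information state*. A *plan* is either a finite sequence $wO$ or an infinite sequence of uninformative actions. Given state values $V$, the backed-up value of a finite plan is

$$f(s,wO)=g(s,w)+\beta^{|w|}\,(-c+\beta\,\pi_{sw}\cdot V),$$

and that of an infinite plan $w$ is $g(s,w)$. The optimal value function $V_c$ satisfies

$$V(s)=\sup_{\text{plans }\tau} f(s,\tau).\tag{1}$$

It is the only solution, since the right side is a contraction in $V$. A plan is *optimal* for $s$ if it attains this supremum when $V=V_c$.

Let $V_\infty(s)$ be the best value obtainable without observing. Then $V_c\ge V_\infty$, and $V_c$ is nonincreasing in $c$. The *critical cost* is

$$c^*=\sup\{c\ge0: V_c(s)>V_\infty(s)\text{ for all }s\},$$

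with $c^*=0$ if the set is empty. It is finite because rewards are bounded.

This number is the boundary of Hansen's class. If $c<c^*$, no infinite plan is optimal for any state. If $c>c^*$, choose $c'\in(c^*,c)$ and a state $s$ with $V_{c'}(s)=V_\infty(s)$. No finite plan is optimal for $s$ at cost $c$, since at cost $c'$ it would be worth more than $V_\infty(s)$.

A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. We use Levin's a priori probability $\mathbf m$ (see Li and Vitányi, 2008, Chapter 4). This is a uniformly lower semicomputable positive sequence with $\sum_{k\ge1}\mathbf m(k)\le1$ such that every computable summable sequence of nonnegative rationals is $O(\mathbf m(k))$. Define

$$BB(\varepsilon)=\min\Big\{N\ge0:\sum_{k>N}\mathbf m(k)\le\varepsilon\Big\}.$$

This is a standard form of the busy beaver function. The number $BB(2^{-n})$ lies between the longest running times of halting programs of $n-O(\log n)$ bits and of $n+O(1)$ bits (Andreev, 2017, Theorem 1). It eventually exceeds every computable function of $n$.

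Rational costs are written as reduced fractions in binary, and $|c|$ denotes their length. Running time includes reading the input.

## 3 Algorithm

Hansen's algorithm maintains a policy that assigns a finite plan to each state. It evaluates the policy to obtain $V$, then searches for better plans up to a length bound. We use the depth-first version, which prunes an uninformative sequence $w$ from state $s$ when

$$g(s,w)+\beta^{|w|}\pi_{sw}\cdot V\le V(s).\tag{2}$$

By Theorem 1 of Hansen (1997), this step strictly improves the policy unless it is optimal among policies respecting the length bound. In that case it leaves the policy unchanged.

If the policy is unchanged and the length bound cut off no search path, the algorithm stops. The search would then be the same under any larger bound, so the policy is optimal among all policies with finite plans. If the policy is unchanged but the bound was used, the bound is increased by one. We start with bound one and the policy that always observes.

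**Theorem 1** *For every MDP as in Section 2 there is a constant $C$ with the following property. If $0\le c<c^*$ and $\varepsilon=c^*-c$, then every state has an optimal plan, and all optimal plans have length at most $BB(\varepsilon/C)$. If $c$ is also rational, Hansen's algorithm stops with an optimal policy in at most $BB(\varepsilon/C)\,|c|^{O(1)}$ steps. Moreover, $c^*$ is lower semicomputable.*

*Proof.* Let $D=\max_{s,a}|r(s,a)|/(1-\beta)$. For a rational $c'\ge0$ and an integer $N\ge1$, call $(c',N)$ *good* if

$$V_{c'}(s)-V_\infty(s)>2D\beta^N\quad\text{for all }s.$$

Both values can be computed to any precision by truncating the horizon, so the good pairs can be enumerated. Every good pair has $c'\le c^*$, and every rational in $[0,c^*)$ occurs in a good pair. Hence $c^*$ is lower semicomputable.

Suppose $(c',N)$ is good and $0\le c\le c'$. Every uninformative sequence $w$ of length $N$ has $g(s,w)\le V_\infty(s)+D\beta^N$, and so

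$$g(s,w)+D\beta^N\le V_\infty(s)+2D\beta^N<V_c(s).$$

No continuation is worth more than $D$. Thus plans longer than $N$ fall short of $V_c(s)$ by a fixed margin, and the supremum in (1) is attained among the finitely many others. Also, (2) holds at depth $N$ when $V=V_c$.

If the length bound reaches $N+1$, the policy therefore becomes optimal and the algorithm stops. If it stops earlier, its policy is also optimal, because some optimal policy has finite plans. Every iteration but the last improves the policy or raises the bound. The running time is thus at most $\Phi(N)|c|^{O(1)}$ for a computable function $\Phi(N)\ge N$.

Let $c_k$ be the largest $c'$ among the good pairs $(c',N)$ that are enumerated within $k$ steps and have $\Phi(N)\le k$. Put $c_k=0$ if there are none. This computable sequence is nondecreasing and tends to $c^*$, so $c_k-c_{k-1}\le (C/2)\,\mathbf m(k)$ for some $C$. For $k=BB(\varepsilon/C)$ we obtain $c^*-c_k\le\varepsilon/2$. Hence $c_k>c$, and there is a good pair with $c'>c$ and $N\le\Phi(N)\le k$. □

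## 4 Example

The decision maker in our example writes out a derivation in a grammar, one word at a time, and is penalized whenever it misreads its previous word. Completing the derivation of a word $z$ earns a tiny payment and starts a countdown. The countdown ends in a word that cannot be read correctly. Observing at that moment avoids the penalty, because knowing the state allows a safe restart. Valued at the time of the observation, the payment equals a number $x(z)$ that we can choose, and the decision maker will pay that much more to observe.

### 4.1 Words and tiles

Fix a rational $\beta\in(0,1)$ and a tolerance $\eta\in(0,1/6)$. Choose an integer $K\ge2$ so large that, with $B=K+4$,

$$\beta^K\le B^{-4},\qquad \frac{20}{\beta B}\le\eta .$$

Put

$$X=\frac{\beta}{2B^5},\qquad E=\frac{3B+1}{1-\beta},$$

and let $H\ge E+2$ be rational. These constants do not depend on the grammar introduced below.

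We use three terminal symbols, with weights $1$, $2$ and $1/3$. Let $\nu(z)$ be the product of the weights in a terminal word $z$. If $z$ has length $2^m$, its *prize* is

$$x(z)=\beta^{-Km}\nu(z).$$

Let $L_0,L_1$ be sets of such words, not both empty, that are decidable in linear space and have all prizes at most $X$. Write $\bar x$ for the supremum of these prizes.

A language of nonempty words accepted in linear space is generated by a context-sensitive grammar (Kuroda, 1964). In particular, its rules $\alpha\to\omega$ satisfy $1\le|\alpha|\le|\omega|$. Take such grammars for $L_0$ and $L_1$, with disjoint nonterminals and start symbols $\sigma_0,\sigma_1$.

Our alphabet consists of the grammar symbols, a primed copy of each, and *countdown symbols* $e_1,\dots,e_K$. Encode the grammar symbols and their copies by distinct strings of a common length $\ell$ over the digits $\{1,2\}$. Encode $e_k$ by the single digit $k+2$. If a word $\alpha$ has digits $d_1\dots d_n$, define

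$$[\alpha]=\sum_{i=1}^n d_iB^{-i},\qquad\lambda(\alpha)=B^{-n}.$$

Then $[\alpha\omega]=[\alpha]+\lambda(\alpha)[\omega]$. For distinct words, possibly empty,

$$\big|[\alpha]-[\omega]\big|\ge\frac{\max\{\lambda(\alpha),\lambda(\omega)\}}{B}.\tag{3}$$

Indeed, their digit strings are distinct, and all digits lie between $1$ and $B-2$. If one string is a prefix of the other, the next digit gives (3). If they first differ in position $i$, their values differ by at least $B^{-i}\big(1-\frac{B-2}{B-1}\big)>B^{-i-1}$.

Choose a power of two $h$ so large that

$$2\beta^{(2K-1)h}\le B^{-2\ell},\qquad \kappa:=\beta^{K\log_2h-1}\le\frac{1-\beta}{2B^3}.\tag{4}$$

A *tile* has an input word, an output word and a multiplier, as listed in Table 1.

| Kind | Input | Output | Multiplier |
|---|---|---|---|
| Grammar, for each rule $\alpha\to\omega$ | $\alpha$ | $\omega$ reversed and primed | $0$ |
| Grammar, for each grammar symbol $a$ | $a$ | $a'$ | $0$ |
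| Grammar, for each grammar symbol $a$ | $a'$ | $a$ | $0$ |
| Payment, for each terminal $a$ | $a$ | $e_1^h$ | $\beta^{(2K-1)h}\nu(a)$ |
| Countdown, for $k<K$ | $e_k$ | $e_{k+1}$ | $0$ |
| Countdown | $e_Ke_K$ | $e_1$ | $0$ |

Table 1: The tiles. Powers of a symbol denote repetition.

A *block* is a finite, possibly empty, sequence of tiles. Its input is the concatenation of the tile inputs in order. Its output is the concatenation of the tile outputs in the opposite order. Its multiplier $\mu$ is the product of the tile multipliers. Thus a block of grammar tiles with unprimed input applies rules to disjoint parts of that input, then reverses and primes the result. A second block undoes the reversal and the primes.

### 4.2 States and actions

The states are $1,\dots,6$. We describe an information state $\pi$ by five affine coordinates, called *registers*:

$$(v,y,u,p,q)=B\,\big(\pi(1)-\tfrac16,\dots,\pi(5)-\tfrac16\big).$$

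There are three kinds of uninformative action.

1. Each tile is an action. A tile with input $\alpha$, output $\omega$ and multiplier $\mu$ has reward $2[\alpha]u-[\alpha]^2p$ and performs the simultaneous update
$$v\leftarrow[\omega]+\lambda(\omega)v,\qquad y\leftarrow[\omega]^2+2[\omega]\lambda(\omega)v+\lambda(\omega)^2y,$$
$$u\leftarrow\lambda(\alpha)(u-[\alpha]p)/\beta,\qquad p\leftarrow\lambda(\alpha)^2p/\beta,\qquad q\leftarrow\mu q .$$

2. The separator $\#$ has reward $q-\beta y/B$ and sets the registers to $(0,0,v/B,1/B,\kappa)$.

3. For each state $j$ and bit $b$, the restart $R_{j,b}$ has reward $H-\beta[\sigma_b]^2/B$ in state $j$ and reward $-3H$ in the other states. It sets the registers to $(0,0,[\sigma_b]/B,1/B,\kappa)$.

All these formulas are affine in $\pi$. Evaluating them at the six point masses defines rational rewards and transition rows, which reproduce the formulas at every information state.

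We check that the rows are probability distributions. They sum to one by construction. At a point mass, each register has absolute value at most $B$. In each coordinate of each update, the absolute values of the linear coefficients sum to at most $3/(\beta B)$, and the constant term lies in $[0,1]$. The new registers therefore have absolute value at most $4/\beta$. Hence all six entries of each row are within $20/(\beta B)\le\eta$ of $1/6$. The same bound on the registers shows that tiles and the separator have rewards at most $3B$.

### 4.3 The return of a run

A *run* is a finite sequence of tiles and separators. Write it as $w=w_1\#w_2\#\cdots\#w_n$, where the $w_j$ are blocks. Let $t_j$ be the number of actions of $w$ before block $j$. Let $\alpha_j$ and $\omega_j$ be the input and output of that block. When the run follows a restart with bit $b$, put $\omega_0=\sigma_b$.

**Lemma 1** *For every state $s$, we have $g(s,R_{s,b}\,w)=H+\beta G_b(w)$, where*

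$$G_b(w)=\sum_{j<n}\kappa\beta^{t_j+|w_j|}\mu(w_j)-\sum_{j\le n}\frac{\beta^{t_j}}{B}\big([\omega_{j-1}]-[\alpha_j]\big)^2.\tag{5}$$

*Proof.* Suppose the first $k$ tiles of block $j$ have input $\alpha$, output $\omega$ and multiplier $\mu$. Put $\Delta=[\omega_{j-1}]-[\alpha]$. By induction, the registers at this point are

$$v=[\omega],\quad y=[\omega]^2,\quad u=\frac{\lambda(\alpha)\Delta}{\beta^kB},\quad p=\frac{\lambda(\alpha)^2}{\beta^kB},\quad q=\kappa\mu .$$

A further tile with input $\hat\alpha$ changes $\Delta$ to $\hat\Delta=\Delta-\lambda(\alpha)[\hat\alpha]$, and its reward is $(\Delta^2-\hat\Delta^2)/(\beta^kB)$. Discounted to the beginning of $w$, the tile rewards of block $j$ therefore sum to

$$\frac{\beta^{t_j}}B\Big([\omega_{j-1}]^2-\big([\omega_{j-1}]-[\alpha_j]\big)^2\Big).$$

The separator or restart one step before the block charges $\beta[\omega_{j-1}]^2/B$, which cancels the first term. The rewards $q$ of the separators give the first sum in (5). □

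Call the terms of the two sums in (5) *payments* and *penalties*. The penalties can be very small, so we must show that misreading a word never pays.

**Lemma 2** *There is a constant $C_1$, depending on the MDP, such that the following hold for each bit $b$.*

*(a) If $G_b(w)>0$, then some $z\in L_b$ satisfies $|z|\le|w|$ and $G_b(w)\le\beta^{|w|}x(z)$.*

*(b) For each $z\in L_b$ there is a run $w$ with $|w|\le C_1^{|z|}$ and $G_b(w)=\beta^{|w|}x(z)$.*

*Proof.* Call block $j$ *faulty* if $\alpha_j\ne\omega_{j-1}$. Only faulty blocks have penalties. Divide the blocks into groups by starting a new group at each faulty block. The blocks before the first fault form the initial group, which may be empty.

Consider first a group that starts with a faulty block $i$. By (3), its penalty is at least

$$\beta^{t_i}\max\{\lambda(\alpha_i),\lambda(\omega_{i-1})\}^2/B^3 .$$

Suppose block $j$ in this group has a nonzero payment. All its tiles, if any, are payment tiles. Hence $\alpha_j$ contains no countdown symbol, and $\mu(w_j)\le\lambda(\alpha_j)^2$ by (4).

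Every payment or countdown tile writes a countdown symbol, and only countdown tiles read such symbols. Once present, countdown symbols therefore persist for the rest of the group. So blocks $i,\dots,j-1$ contain only grammar tiles. These never shorten a digit string, which gives $\lambda(\alpha_j)\le\lambda(\alpha_i)$.

The times $t_j$ are distinct, so the payments in the group total at most $\kappa\beta^{t_i}\lambda(\alpha_i)^2/(1-\beta)$. By (4), this is at most half the penalty. The group's contribution to (5) is thus at most

$$-\,\beta^{t_i}\lambda(\omega_{i-1})^2/(2B^3).\tag{6}$$

Now suppose $G_b(w)>0$. By (6), some block $j$ of the initial group has a nonzero payment. As before, the earlier blocks contain only grammar tiles. Thus $\alpha_j$ is a terminal word derived from $\sigma_b$, that is, a word $z\in L_b$. In particular $|w|\ge|z|$. The output of block $j$ is $e_1^N$, where $N=h|z|$ is a power of two. No other block of the initial group has a payment.

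For $n$ a power of two, $e_k^n$ is the input of exactly one block, except that the single symbol $e_K$ is the input of none. So there is just one way to continue without a fault, and it ends with a block whose output is $e_K$. Let $w^*$ be the run that agrees with $w$ through block $j$ and then follows this continuation, stopping at its last tile. Put $T=|w^*|$.

For $n\ge2$, passing from $e_1^n$ to $e_1^{n/2}$ takes $K$ separators and $(K-\frac12)n$ tiles. Passing from $e_1$ to $e_K$ takes $K-1$ of each. Summing over $n=2,4,\dots,N$ gives

$$T-(t_j+|w_j|)=(2K-1)N+K\log_2N-1 .$$

By the definition of $\kappa$, the payment of block $j$ is therefore

$$\kappa\,\beta^{t_j+|w_j|}\,\beta^{(2K-1)N}\nu(z)=\beta^{T}\beta^{-K\log_2|z|}\nu(z)=\beta^Tx(z).\tag{7}$$

Suppose $w$ has a fault, and let $i>j$ be its first faulty block. Then $\omega_{i-1}=e_k^n$ for some $k$ and $n$. If $n\ge2$, then after time $t_i$ the run $w^*$ still contains a halving block and $K-1$ further blocks, each of $n/2$ tiles. Hence $T-t_i\ge Kn/2$, and

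$$\beta^{t_i}\lambda(\omega_{i-1})^2\ge\beta^T\beta^{-Kn/2}B^{-2n}\ge\beta^T .$$

If $n=1$, then $t_i\le T+1$, and the left side is at least $\beta^{T+1}B^{-2}$. In both cases (6) is at most $-\beta^TX$. Since $x(z)\le X$, this gives $G_b(w)\le0$, a contradiction.

So $w$ has no fault and is a prefix of $w^*$. Then $G_b(w)=\beta^Tx(z)\le\beta^{|w|}x(z)$, which proves (a).

For (b), take a shortest derivation of $z$. Its words are distinct and have length at most $|z|$, so it has $2^{O(|z|)}$ steps. Carry out each step with two blocks, then append the payment block and the countdown. This run has length $2^{O(|z|)}$ and no faults, and (7) gives its return. □

### 4.4 The optimal policy

For a cost $c\ge\beta H$, write $d=c-\beta H$ and define

$$Q_b(w)=\frac{G_b(w)-\beta^{|w|}d}{1-\beta^{|w|+2}},\qquad U=\max\Big\{0,\ \sup_{b,w}Q_b(w)\Big\}.$$

**Lemma 3** *For every state $s$ and every $c\ge\beta H$, we have $V_\infty(s)=H$ and $V_c(s)=H+\beta U$. The critical cost is $c^*=\beta H+\bar x$. If $\beta H\le c<c^*$, then $U>0$, and the optimal plans for $s$ are exactly the plans $R_{s,b}\,wO$ with $Q_b(w)=U$.*

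*Proof.* Lemma 2 gives $G_b(w)\le\beta^{|w|}$, and so $U\le1/(1-\beta)$. We show that the constant function $V=H+\beta U$ solves (1).

With these values, a final observation is worth $-c+\beta V=\beta^2U-d\le1/(1-\beta)$ at the time it is made. After any uninformative action, every state has probability at most $1/3$, so a restart has expected reward at most $-H$. Tiles and separators earn at most $3B$. Hence whatever follows an uninformative action in a plan is worth at most $E$. There are four kinds of plan for $s$.

1. A plan that does not begin with $R_{s,0}$ or $R_{s,1}$ is worth at most $E<H$, by the same estimates.

2. A plan that begins with $R_{s,b}$, a run $w$, and another restart is worth at most $H+\beta^{|w|+1}(1-H+\beta E)<H$.

3. A plan consisting of $R_{s,b}$ and infinitely many tiles and separators is worth at most $H$, since $G_b(w)\le\beta^{|w|}\to0$ along its prefixes. The *idle plan*, which copies $\sigma_b$ to $\sigma_b'$ and back forever without a fault, is worth exactly $H$.

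4. A plan $R_{s,b}\,wO$, where $w$ is a run, is worth
$$H+\beta\big(G_b(w)+\beta^{|w|}(\beta^2U-d)\big)=H+\beta U-\beta(1-\beta^{|w|+2})\big(U-Q_b(w)\big).$$

The first three cases give $V_\infty(s)=H$. All four together show that the supremum in (1) is $H+\beta U$, and they identify the optimal plans when $U>0$. By Lemma 2, $U>0$ if and only if $d<\bar x$. Since $\bar x>0$, it follows that $c^*=\beta H+\bar x$. □

### 4.5 Critical costs

It remains to choose $L_0$ and $L_1$. The restriction to linear space costs nothing, because a prize in a given interval can be carried by an arbitrarily long word.

**Lemma 4** *Let $(I_i,b_i)_{i\ge1}$ be a computable sequence, where $I_i$ is a nonempty open interval with positive rational endpoints and $b_i$ is a bit. There are terminal words $z_i$, whose lengths $n_i$ are powers of two, such that $x(z_i)\in I_i$, $n_{i+1}\ge2^{n_i^2}$, and both sets $L_b=\{z_i:b_i=b\}$ are decidable in linear space.*

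*Proof.* Fix such an interval $I$. Since $\log2/\log3$ is irrational, there is a $J$ such that every translate of $\log I$ contains a number $j\log2-k\log3$ with integers $0\le j\le J$ and $k$. Apply this to $\log I-Km\log(1/\beta)$. The resulting $k$ grows linearly with $m$, so for large $m$ we have $k\ge0$ and $j+k\le2^m$. Take $j$ symbols of weight $2$ and $k$ of weight $1/3$, and pad to length $2^m$ with symbols of weight $1$. This word has its prize in $I$.

Now generate the words in order. In round $i$, compute $I_i$ and $b_i$. Starting from a power of two $n$ that exceeds both $2^{n_{i-1}^2}$ (with $n_0=0$) and the space used so far, test all words of length $n$. Double $n$ until a word with prize in $I_i$ is found. Each test uses integers of $O(n)$ bits, so the whole computation up to the production of $z_i$ uses space $O(n_i)$, uniformly in $i$. To decide whether $z\in L_b$, run this generator until it exceeds a suitable constant times $|z|$ cells, and see whether it has produced $z$ with bit $b$. □

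**Theorem 2** *Fix a rational $\beta\in(0,1)$ and $\eta\in(0,1/6)$. A positive real $\gamma$ is the critical cost of an MDP with rational data and discount factor $\beta$ if and only if $\gamma$ is lower semicomputable. The MDP can be chosen to have six states, with all transition probabilities of uninformative actions within $\eta$ of $1/6$.*

*Proof.* Necessity is part of Theorem 1. For sufficiency, choose a rational $\rho>0$ with $\gamma/\rho>\beta(E+2)+X$. Then choose a rational $H$ with $0<\gamma/\rho-\beta H<X$, which forces $H>E+2$.

Let $x_1<x_2<\cdots$ be a computable sequence of positive rationals tending to $\gamma/\rho-\beta H$. Apply Lemma 4 with $I_i=(x_i,x_{i+1})$ and $b_i=0$. By Lemma 3, the resulting MDP has critical cost $\gamma/\rho$. Multiplying its rewards by $\rho$ makes the critical cost $\gamma$. □

### 4.6 Time to find an optimal action

Long optimal plans would slow down any algorithm that writes them out. We prove more, by hiding the difficulty in the choice between two first actions. Call an algorithm *sound* for an MDP if, whenever it halts on a rational input $c\in(0,c^*)$, it outputs the first action of an optimal plan for state 1. It may be designed for that MDP alone.

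**Theorem 3** *Fix a rational $\beta\in(0,1)$ and $\eta\in(0,1/6)$. There is a six-state MDP with rational data, discount factor $\beta$, positive critical cost $c^*$, and all transition probabilities of uninformative actions within $\eta$ of $1/6$, for which the following hold with some constant $C$. Write $\varepsilon=c^*-c$.*

*(a) For all sufficiently small $\varepsilon>0$, every optimal plan for every state has length at least $BB(C\varepsilon)$.*

*(b) For every sound algorithm there is an $\varepsilon_0>0$ such that the algorithm takes at least $BB(C\varepsilon)$ steps on every rational $c$ with $0<\varepsilon<\varepsilon_0$.*

*Proof.* Put $H=E+2$, $\rho=X/4$ and $C=1/\rho$. Give the actions $R_{1,0}$ and $R_{1,1}$ the names 0 and 1. Let $M_1,M_2,\dots$ be an effective list of Turing machines in which each occurs infinitely often. Choose a computable nondecreasing sequence of rationals $\Omega_i$ such that

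$$\Omega_0=0,\qquad \Omega_i\le\sum_{k\le i}\mathbf m(k),\qquad \Omega_i\to\sum_k\mathbf m(k).$$

Set $x_0=0$, and carry out the following steps at each stage $i\ge1$.

1. *Search.* An unused index $e\le i$ *qualifies* if $M_e$ outputs 0 or 1 within $i$ steps on some rational $c$ with $|c|\le i$ and $x_{i-1}\le c-\beta H\le x_{i-1}+\rho2^{-e}$.

2. *Contradict.* If some index qualifies, mark the least one $e$ as used. Let $b_i$ be the opposite of its output on the first such $c$, and put $J_i=2^{-e}$. Otherwise put $b_i=J_i=0$.

3. *Advance.* Put $x_i=x_{i-1}+\rho\,(J_i+2^{-i}+\Omega_i-\Omega_{i-1})$ and $I_i=(x_i-\rho2^{-i-1},\,x_i)$.

This procedure is computable and makes no reference to the grammar. Each index is used at most once, so $\lim x_i\le3\rho<X$. Apply Lemma 4 and build the MDP. Then $\bar x=\lim x_i$ and $n_i\ge i$. By Lemma 3, $\varepsilon=\bar x-d$, where $d=c-\beta H$ as before.

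Step 3 gives $\bar x-x_t\ge\rho\sum_{k>t}\mathbf m(k)$ for every $t$. Consequently,

$$d<x_t\quad\Longrightarrow\quad t\ge BB(C\varepsilon).\tag{8}$$

Let $0\le d<\bar x$. By Lemma 3, an optimal plan for $s$ has the form $R_{s,b}\,wO$ with $G_b(w)>\beta^{|w|}d$. Lemma 2(a) then provides an index $k$ with

$$b_k=b,\qquad |w|\ge n_k\ge k,\qquad d<x(z_k)<x_k.\tag{9}$$

Together with (8), this proves (a).

For (b), we first show that the bits $b_i$ control the first action. We claim there is an $i_0$ such that, if $i\ge i_0$ and $x_{i-1}\le d\le x_{i-1}+\rho J_i$, every optimal plan for state 1 begins with $R_{1,b_i}$. For such $d$ we have $x(z_i)-d>\rho2^{-i-1}$, so Lemma 2(b) gives

$$U\ge\rho\,2^{-i-1}\beta^{C_1^{n_i}}.$$

If an optimal plan begins with the other restart, its index $k$ in (9) satisfies $x_k>x_{i-1}$ and $b_k\ne b_i$. Hence $k>i$, and

$$U=Q_b(w)\le\frac{\beta^{n_{i+1}}}{1-\beta}\le\frac{\beta^{2^{n_i^2}}}{1-\beta}.$$

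Since $i\le n_i$, these two bounds are incompatible for large $i$. This proves the claim.

Now take a sound algorithm, and choose an index $e\ge i_0$ for it. This index is never used. If it were used at stage $i\ge e$, the cost selected in step 2 would lie in $(0,c^*)$, and by the claim the algorithm's answer at that cost would be wrong.

Choose $i_1\ge e$ so large that no index below $e$ is used after stage $i_1$, and $\bar x-x_{i_1}\le\rho2^{-e}$. Then $e$ does not qualify at any stage after $i_1$. Put $\varepsilon_0=\bar x-x_{i_1}$.

Suppose the algorithm halts in $t$ steps on a rational $c$ with $x_{i_1}<d<\bar x$. Then $|c|\le t$, and by soundness and Lemma 3 the output is 0 or 1. Consider stage $i=\max\{t,i_1+1\}$. We have $d<\bar x\le x_{i-1}+\rho2^{-e}$, so the only way for $e$ to fail to qualify is that $d<x_{i-1}$. Since $d>x_{i_1}$, this forces $i>i_1+1$, and hence $i=t$. Thus $d<x_t$, and (8) gives $t\ge BB(C\varepsilon)$. □

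The bound is not caused by long inputs. The largest multiple of $2^{-n}$ below $c^*$ has $O(n)$ bits, and for all large $n$ it requires at least $BB(C2^{-n})$ steps.

### 4.7 Two variations

In the model of Kapoor and Nair (2025), sensing takes no separate step: paying $c$ along with any action reveals the resulting state. The examples of Theorems 2 and 3 carry over. Put $d=c/\beta-H$, and replace the denominator of $Q_b(w)$ by $1-\beta^{|w|+1}$. In the proof of Lemma 3, the final observation is now worth $\beta U-d$, and the same four cases give $c^*=\beta(H+\bar x)$. The later proofs change only by this substitution for $d$ and the resulting factor $\beta$. In that model every transition probability of the example is within $\eta$ of uniform.

The strict inequality $c<c^*$ in Theorem 1 is needed for termination, even when some optimal policy observes at finite intervals. Let $L_0\cup L_1$ consist of one word and take $c=c^*$. Then $V_c=H$, and the run of Lemma 2(b) gives a finite optimal plan for every state. Hansen's algorithm could stop only with $V=H$. But each prefix $R_{s,b}\,w$ of the idle plan has $G_b(w)\ge-\beta^{|w|}/B$, so it fails the pruning test (2), and the algorithm never stops. The hypothesis of Hansen's finite convergence theorem should therefore be read as requiring that *every* optimal policy observe at finite intervals.

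## 5 Conclusion

For discounted MDPs with rational data, the worst-case time needed for exact planning near the critical observation cost is a busy beaver function of the distance to that cost. Hansen's algorithm achieves this rate, and one six-state example shows that no algorithm does better. The bounds differ by a polynomial factor in the input length and by a constant multiplying the distance. Such a constant is unavoidable, since rescaling the rewards rescales the distance. The critical cost itself can be approached computably from below, and every positive real with that property occurs.

These results concern exact optimality, and they do not determine the behavior of Hansen's particular gridworld. In our example the gain from observing is exponentially small in the length of the optimal plan, so nearly optimal policies are easy to find. The example also has many actions. We leave open whether the same growth is possible with fewer than six states, or with only two uninformative actions.
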